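# The Power Cost of Exact Top-k FDR Control: Ratio-Dependent Exponents at Regular Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-k selection uses $n$ ranked calibration items to find, among $m$ test items, those with the $k$ best outcomes. The certified version of the recent crBH procedure controls the false discovery rate (FDR) under every exchangeable law and loses a vanishing amount of power. We determine how small this loss can be. Suppose that $n/m\to\rho\in(0,\infty)$, that $k=\tau m+O(1)$, and that items are described by a scalar score. Power is measured under iid sampling from a *regular* law: a smooth law for which a score threshold is the nondegenerate optimal rule. Put $\kappa=\rho^2\tau(1-\tau)/v$, where $v$ is the residual variance of top-$\tau$ membership given the score. For $\kappa<1/2$, the local minimax loss over all procedures valid under exchangeability decays with exponent exactly $3/(4-2\kappa)$. For $\kappa\ge1/2$, loss $n^{-1+\epsilon}$ is attainable. Certified-crBH loses more than $n^{-1/2}$ for every choice of its budgets. If FDR control is required only under iid laws, loss $n^{-1+\epsilon}$ is attainable at every ratio. The two notions of distribution-free validity are therefore separated by a power of $n$ when $\kappa<1/2$.

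## 1 Introduction

Many screening tasks ask which candidates are the best of their own batch. The answer depends on the other candidates, so a calibration sample carries no observed labels for the hypotheses being tested.

The crBH paper (Anonymous, 2027) replaces the missing labels by weights computed from calibration ranks. It finds the limiting power of the resulting rule and shows that the rule can exceed its nominal FDR. It then gives a certified variant, valid under exchangeability, whose additional power loss is $o(1)$. How fast can that loss vanish if we may use any valid procedure?

The answer depends on the mismatch between the two pool sizes, and the mismatch enters the exponent. We work with proportional pools and a scalar score, and measure power near a regular law (Definition 1). With $\kappa$ as in the abstract, let

$$
\beta(\kappa)=\begin{cases}\dfrac{3}{4-2\kappa},&\kappa<1/2,\\[2mm] 1,&\kappa\ge1/2.\end{cases}\tag{1}
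$$

In this setting our contributions are as follows.

- We prove that, for $\kappa<1/2$, every procedure valid under exchangeability loses at least $n^{-\beta-\epsilon}$ somewhere in each neighborhood of the law.
- We construct a rank-based procedure that is valid under exchangeability and loses at most $n^{-\beta+\epsilon}$, without knowing $\kappa$. Its exponent exceeds $3/4$ at every ratio, whereas that of Certified-crBH is at most $1/2$.
- We construct a second procedure that is valid under all iid laws and loses at most $n^{-1+\epsilon}$ at every ratio.

## 2 Related Work

**Conformal selection and ranking.** Jin & Candès (2023) control the FDR for fixed outcome thresholds. Mary & Roquain (2022) study how large a null sample must be to mimic an oracle. Fermanian et al. (2025) give conformal sets for ranks. The closest work is the crBH paper, from which we take the problem, the benchmark and the idea of weighting calibration ranks. It proves no rate or lower bound for the power loss.

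**Oracles and extrapolation.** Optimal FDR rules may randomize over the whole batch (Heller & Rosset, 2021; Nie & Wu, 2023). Our regularity condition excludes the laws at which this helps. Ratio-dependent exponents with an elbow occur in estimating unseen species, where Polyanskiy & Wu (2019) obtain them by complex analysis. Our contour shift is in that spirit.

**Statistical tools.** We use the $n^{-3/4}$ quantile remainder of Bahadur (1966), Fourier deconvolution (Stefanski & Carroll, 1990), and the difference estimator of a distribution function (Rao et al., 1990).

**Exchangeability versus iid sampling.** For predicting one label, Vovk (2025a) limits what can be gained by requiring only iid validity, and Vovk (2025b) exhibits strict gains. Our separation concerns the rate of power loss in batch selection.

## 3 Problem Setup

There are $N=n+m$ items with scores and outcomes $(U_i,W_i)\in[0,1]^2$. Smaller values are better in both coordinates, and ties are broken by independent uniform labels. We fix $\tau\in(0,1)$ and $0<\alpha<1-\tau$, and let

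$$
n\to\infty,\qquad n/m\to\rho\in(0,\infty),\qquad k=\tau m+O(1).
$$

A *procedure* sees all scores and the $n$ calibration outcomes. It may randomize, and it returns a set $\widehat S$ of test items. It is *rank-based* if it uses only the order of the scores and the order of the calibration outcomes.

Let $\theta$ be the $k$th smallest test outcome and $T_j=\mathbf 1\{W_j\le\theta\}$. Then

$$
\mathrm{FDP}=\frac{\sum_{j\in\widehat S}(1-T_j)}{|\widehat S|\vee1},\qquad
\mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad
\mathrm{Power}=\frac1k\,\mathbb E\sum_{j\in\widehat S}T_j .
$$

A procedure is *exchangeably valid* if $\mathrm{FDR}\le\alpha$ under every exchangeable law of the $N$ items. It is *iid-valid* if this holds under every iid law. Neither notion involves smoothness.

**Regular laws.** Let $P$ have uniform $U$ and a positive $C^1$ density $f$ on $[0,1]^2$. Write $t$ for the $\tau$-quantile of $W$, and put

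$$
\eta(u)=P(W\le t\mid U=u),\qquad A(z)=\int_0^z\eta(u)\,du .
$$

Suppose $\eta'<0$ on $[0,1]$ and $\eta(0)>1-\alpha$. There is then a unique $z^*\in(0,1)$ with $A(z^*)=(1-\alpha)z^*$. It is a stationary point of the Lagrangian

$$
L(z)=A(z)+\lambda\Big(\frac{A(z)}z-1+\alpha\Big),\qquad
\lambda=\frac{z^*\eta(z^*)}{1-\alpha-\eta(z^*)}>0,
$$

which we extend continuously to $z=0$.

**Definition 1 (Regularity).** Such a law is *regular* if $z^*$ is the unique maximizer of $L$ on $[0,1]$, $L''(z^*)<0$, and $L(z^*)>\lambda\alpha$.

The number $\lambda\alpha$ is the Lagrangian value of selecting nothing. Regularity persists under small $C^1$ changes of $f$ that keep $U$ uniform. A *neighborhood* of $P$ means a sufficiently small $C^1$ ball of such laws.

Under iid sampling from a regular $P$, define

$$
\Delta_n(P)=\frac{A(z^*)}\tau-\mathrm{Power},\qquad
v=\int_0^1\eta(1-\eta),\qquad
\kappa(P)=\frac{\rho^2\tau(1-\tau)}v .
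$$

We write $\beta(P)=\beta(\kappa(P))$. The benchmark $A(z^*)/\tau$ is the limiting power of crBH. By Lemma 8, a procedure with $\mathrm{FDR}\le\alpha$ under $P$ cannot exceed it by more than $n^{-1}$ times a power of $\log n$, even if it knows $P$.

## 4 Results and Method

### 4.1 The power cost of validity

**Theorem 2 (Lower bound).** *Let $P$ be regular with $\kappa(P)<1/2$. For every $\epsilon>0$, every neighborhood $\mathcal N$ of $P$ and all large $n$, every exchangeably valid procedure satisfies*

$$
\sup_{P'\in\mathcal N}\Delta_n(P')\ge n^{-\beta(P)-\epsilon}.
$$

**Theorem 3 (Upper bound under exchangeability).** *For every $\epsilon>0$ there is a rank-based procedure, exchangeably valid for every $n$, with the following property. Each regular $P$ has a neighborhood $\mathcal N$ such that, for all large $n$,*

$$
\sup_{P'\in\mathcal N}\Delta_n(P')\le n^{-\beta(P)+\epsilon}.
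$$

**Theorem 4 (Upper bound under iid validity).** *Theorem 3 holds with "iid-valid" in place of "exchangeably valid" and with $1$ in place of $\beta(P)$.*

**Proposition 5 (Cost of the existing certificate).** *For every regular $P$ and every sequence of admissible deterministic budgets, Certified-crBH has $\sqrt n\,\Delta_n(P)\to\infty$.*

Appendices C–G give the proofs. Since $v\le\tau(1-\tau)$, the ratio $\rho\ge1/\sqrt2$ gives $\beta=1$ at every regular law.

For intuition only, condition on the unordered pooled sample. Near the top-k boundary, its labels have irregularities that move the FDP by about $n^{-3/4}$. The test boundary fluctuates with variance $s_t^2$. The calibration data locate the pooled quantile with variance $s_c^2$, and $s_t^2/s_c^2\to\kappa$. Correcting the irregularities up to frequency $\Omega$ leaves bias $n^{-3/4}e^{-s_t^2\Omega^2/2}$ and adds variance $n^{-3/2}e^{(s_c^2-s_t^2)\Omega^2}$. Each costs power linearly, and balancing them gives (1).

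### 4.2 A common selection rule

Put $\ell=\log n$ and $r=\ell^3/\sqrt n$, and fix a tuning constant $0<\varepsilon<1/10$. We write $\Pi[\varphi]$ for the mean of $\varphi$ under $\Pi$. Both procedures use the following rule. They differ in a pilot-based scale $\sigma\in[n^{-1/2},n^{-3/8}]$ and two estimates $\widehat M,\widehat K$.

> **Algorithm 1.** Return $\varnothing$ if $n$ is below a constant fixed in Appendix D.
>
> **Step 1: Pilot.** Let $\Pi_0$ be the empirical law of the first $n_0=\lceil n/\ell\rceil$ calibration items. Let $u_z,y_z$ be its score and outcome $z$-quantiles, with $u_0=-\infty$. Define a window and a label by
> $$J=\mathbf 1\{y_{\tau-r}<W\le y_{\tau+r}\},\qquad H=\mathbf 1\{W>y_{\tau+r}\}.$$
> Let $\hat z$ be the largest $z\in\{0,1/n_0,\dots,1\}$ with $\Pi_0[(H-\alpha)\mathbf 1\{U\le u_z\}]\le0$. Return $\varnothing$ unless $2/\ell\le\hat z\le1-1/\ell$. Put $d=n^\varepsilon\sigma$, $\gamma=n^\varepsilon d^2$, and
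> $$B=\mathbf 1\{U\le u_{\hat z-d}\},\quad E=\mathbf 1\{u_{\hat z-d}<U\le u_{\hat z+d}\},\quad p=\Pi_0[BJ]/\Pi_0[J].$$
>
> **Step 2: Checks.** Return $\varnothing$ unless
> $$\Pi_0[B(H-\alpha)]\le-d/\ell,\qquad \Pi_0[(B+E)(H-\alpha)]\ge d/\ell,$$
> $$\Pi_0[EJ]\le\ell dr,\qquad \sup_y\big|\Pi_0[(B-p)J\mathbf 1\{W\le y\}]\big|\le\ell^4n^{-3/4}.$$
>
> **Step 3: Selection.** Select the test items with $B=1$. With probability $\xi$, also select all those with $E=1$. Here $\xi$ is $(-\gamma-\widehat M)/\widehat K$ clipped to $[0,1]$, and $\xi=0$ if $\widehat K\le0$.

The estimates target the excess false discoveries in the two groups:

$$
M=\frac1m\sum_{\rm test}B_j(1-T_j-\alpha),\qquad K=\frac1m\sum_{\rm test}E_j(1-T_j-\alpha).
$$

### 4.3 Deconvolved rank weights

This choice gives Theorem 3. Let $\mathcal C$ be the remaining $n'=n-n_0$ calibration items, with empirical law $\Pi_{\mathcal C}$. Let $\Pi$ be the empirical law of all $N'=n'+m$ non-pilot items.

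Cut the score axis into $\lceil\ell\rceil$ bins at equally spaced pilot quantiles. Let $g(U)$ be the pilot mean of $1-H$ in the bin of $U$, and let $\hat v=\Pi_0[(1-H-g)^2]$. Return $\varnothing$ if $\hat v<1/\ell$. Otherwise put

$$
s_c^2=\frac{\hat v\,m}{n'N'},\qquad s_t^2=\frac{\tau(1-\tau)n'}{mN'},\qquad \hat\kappa=\frac{s_t^2}{s_c^2},
$$

$$
\hat\beta=\beta(\hat\kappa),\qquad \sigma=n^{-\hat\beta/2},\qquad \Omega^2=\frac{\hat\beta\ell}{s_c^2}.
$$

If item $i$ has outcome rank $R_i$ in $\mathcal C$, estimate its normalized pooled rank by $\hat w_i=R_i/n'-\Pi_{\mathcal C}[g]+\Pi[g]$. Define

$$
Q(x)=\frac12+\frac1\pi\int_0^\Omega e^{(s_c^2-s_t^2)\omega^2/2}\,\frac{\sin\omega x}{\omega}\,d\omega,\qquad
\hat q_i=H_i+J_i\,Q(\hat w_i-\tau).
$$

Unlike the crBH weights, the $\hat q_i$ can oscillate and leave $[0,1]$. The estimates are

$$
\widehat M=p(1-\tau)+\frac1{n'}\sum_{i\in\mathcal C}\{(B_i-p)\hat q_i-\alpha B_i\},\qquad
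\widehat K=\Pi_{\mathcal C}[E(H-\alpha)].\tag{2}
$$

### 4.4 A quadratic penalty for iid data

This choice gives Theorem 4. Take $\sigma=n^{-1/2}$ and split $\mathcal C$ into six nearly equal folds with empirical laws $\Pi_1,\dots,\Pi_6$. For $s=1,2$, with $0/0=0$, put

$$
\hat p_s=\frac{\Pi_s[BJ]}{\Pi_s[J]},\qquad \widehat\Gamma_s(w)=\Pi_{s+2}[(B-\hat p_s)J\mathbf 1\{W>w\}].
$$

Use $\widehat K=\Pi_6[E(H-\alpha)]$ and

$$
\widehat M=\Pi_5[B(H-\alpha)]+\hat p_1(1-\tau-\Pi_5[H])+n^{3/2}\,\Pi_5\big[J\,\widehat\Gamma_1(W)\widehat\Gamma_2(W)\big].\tag{3}
$$

The last term estimates the squared roughness of the sampling law. Its mean covers the bias at rough laws and nearly vanishes at smooth ones. Exchangeable validity cannot be obtained this cheaply, because it must hold conditionally on the pooled sample, which is rough even when the law is smooth.

## 5 An Example

Let $\tau=1/2$ and $f(u,w)=1+(1-2u)h(w)$. Take $h$ smooth with $|h|<1$, $h(1-w)=-h(w)$ and $\int_0^{1/2}h=s/2$. Then $\eta(u)=1/2+s(1/2-u)$, and $L$ is a concave quadratic.

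The condition $L(z^*)>\lambda\alpha$ is equivalent to $\eta(z^*)<(1-\alpha)^2$. Since $\eta(z^*)=2(1-\alpha)-\eta(0)$, the law is regular when $1-2\alpha^2<s<1$. It has $\kappa=\rho^2/(1-s^2/3)$. For $\alpha=0.1$ and $s=0.99$, the exponents are as follows.

| $\rho$ | 0.1 | 0.25 | 0.4 | 0.5 | $\ge0.581$ |
|---|---|---|---|---|---|
| Exchangeably valid | 0.756 | 0.787 | 0.851 | 0.921 | 1 |
| iid-valid | 1 | 1 | 1 | 1 | 1 |

## 6 Limitations

The power results require regular laws, proportional pools and $k$ proportional to $m$. The lower bound assumes that no informative features are available beyond the score. Where the exponent is $1$, we prove attainability and claim no lower bound; $1/n$ is the order of the power of a single discovery. The constructions establish rates only. They abstain until $n$ is very large and are not proposed for practical use.

## 7 Conclusion

At regular laws with $\kappa<1/2$, exact top-k FDR control under exchangeability has local minimax power-loss exponent $3/(4-2\kappa)$. The loss falls to $n^{-1+\epsilon}$ once $\kappa\ge1/2$, or once validity is required only for iid data.

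## A Notation and Sampling Bounds

We write $X\lesssim x$ or $X=\tilde O(x)$ for $|X|\le C\ell^Cx$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability.

For variables bounded by a power of $n$, such complements can be dropped from expectations. By Markov's inequality they can also be dropped, w.o.p., from conditional expectations. Constants in validity arguments do not depend on the data law. Constants in power arguments are uniform over a neighborhood and, in Appendices B and C, over procedures.

**Lemma 6 (Rectangles).** *Let $\widehat\Pi$ be the empirical law of $q\in[n/\ell,N]$ draws from $\Pi$. The draws are either without replacement from at most $N$ points, or iid from a law with continuous marginals. Then w.o.p., for all axis-parallel rectangles $\mathcal R$,*

$$
|\widehat\Pi(\mathcal R)-\Pi(\mathcal R)|\le C\ell\sqrt{\min\{\Pi(\mathcal R),\widehat\Pi(\mathcal R)\}/q}+C\ell^2/q .
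$$

*Proof.* Bernstein's inequality applies to both schemes (Hoeffding, 1963, Theorem 4). Take a union bound over the $O(N^4)$ rectangles with corners at population coordinates, or at marginal quantiles of spacing $1/N$. In the iid case, sandwich other rectangles between these. This gives the bound with $\Pi(\mathcal R)$ under the root. Solving the quadratic inequality gives it with $\widehat\Pi(\mathcal R)$. □

**Lemma 7 (Characteristic function).** *Let $x_1,\dots,x_a\in[-1,1]$ have mean $\bar x$ and variance $v_x$. Let $\hat x$ be the mean of $q$ draws without replacement, where $q\asymp a-q\asymp n$. For $\omega\lesssim\sqrt n$,*

$$
\mathbb Ee^{\mathrm i\omega(\hat x-\bar x)}=\exp\Big(-\frac{\omega^2v_x(a-q)}{2qa}\Big)\{1+\tilde O(n^{-1/2})\}+\text{negligible}.
$$

*Proof.* Put $b=q/a$, $t_i=\omega(x_i-\bar x)/q$ and $\varphi(u)=(1-b)e^{-\mathrm ibu}+be^{\mathrm i(1-b)u}$. Condition independent Bernoulli$(b)$ indicators on their sum, as in Erdős & Rényi (1959). The left side then equals $\int_{-\pi}^\pi\prod_i\varphi(y+t_i)\,dy$ divided by the same integral at $\omega=0$.

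Let $y_0=2\max|t_i|+\ell/\sqrt n$. For $y_0\le|y|\le\pi$, the product has modulus at most $e^{-cny^2}$, which is negligible. For $|y|\le y_0$, Taylor expansion and $\sum t_i=0$ show that it equals

$$
\exp\Big\{-\tfrac12b(1-b)\Big(ay^2+\sum t_i^2\Big)\Big\}\{1+\tilde O(n^{-1/2})\}.
$$

Integrate and divide. □

## B Power Loss and FDR Slack

Let $S^*=\{j\text{ in the test pool}:U_j\le z^*\}$ and $D=|\widehat S\triangle S^*|/m$.

**Lemma 8.** *Under a regular law, every procedure satisfies*

$$
\tau\Delta_n\ge\lambda(\alpha-\mathrm{FDR})+c\,\mathbb ED^2-\tilde O(1/n).
$$

*If $\widehat S$ is always a prefix of the score order, then also*

$$
\tau\Delta_n\le\lambda(\alpha-\mathrm{FDR})+C\,\mathbb ED^2+\tilde O(1/n).
$$

*Proof.* Let $\mathcal O$ denote everything the procedure sees, including its random numbers. W.o.p. $|\theta-t|\le r$, and then

$$
|T_j-\mathbf 1\{W_j\le t\}|\le\mathbf 1\{|W_j-t|\le r\}.\tag{4}
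$$

Hence $\pi_j:=\mathbb E[T_j\mid\mathcal O]=\eta(U_j)+\tilde O(n^{-1/2})$ w.o.p. Set $\mathcal L(\varnothing)=\lambda\alpha$, and for $z=|S|/m>0$ set

$$
\mathcal L(S)=\Big(1+\frac\lambda z\Big)\frac1m\sum_{j\in S}\pi_j-\lambda(1-\alpha).
$$

Then $\mathbb E\mathcal L(\widehat S)=(k/m)\,\mathrm{Power}+\lambda(\alpha-\mathrm{FDR})$.

**The threshold rule.** On the quantile scale of $W$, the $k$th smallest test outcome other than $W_j$ is $\mathrm{Beta}(k,m-k)$. Its mean is $\tau+O(1/n)$ and its variance is $O(1/n)$. On that scale, $w\mapsto P(U\le z^*,W\le w)$ has a Lipschitz derivative. Therefore

$$
\mathbb E[T_j\mathbf 1\{U_j\le z^*\}]=A(z^*)+O(1/n).
$$

It follows that $M^*=m^{-1}\sum_{j\in S^*}(1-T_j-\alpha)$ has mean $O(1/n)$. Put $z'=|S^*|/m$. Both $M^*$ and $z'-z^*$ are $\tilde O(n^{-1/2})$ w.o.p., so the FDP of $S^*$ satisfies

$$
\mathrm{FDP}^*-\alpha=M^*/z^*+\tilde O(1/n)\quad\text{w.o.p.}\tag{5}
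$$

Thus $\mathbb E\mathcal L(S^*)=A(z^*)+\tilde O(1/n)$.

**Other sets.** Represent the test item of score rank $i$ by the interval $((i-1)/m,i/m]$, and let $\bar S$ be the union of the intervals of $S$. Put $e(S)=m^{-1}\sum_S\pi_j-\int_{\bar S}\eta$. W.o.p., simultaneously for all $S$, we have $e(S)\lesssim zn^{-1/2}$ and $e(S)-e(S^*)\lesssim Dn^{-1/2}$, where $D$ is computed for $S$. Since $|z-z'|\le D$, every nonempty $S$ satisfies

$$
\mathcal L(S^*)-\mathcal L(S)=L(z')-L(z)+\Big(1+\frac\lambda z\Big)\Big(A(z)-\int_{\bar S}\eta\Big)+\tilde O(Dn^{-1/2}).
$$

By regularity, $L(z^*)-L(z)\asymp(z-z^*)^2$. In particular, $L(z')=L(z^*)+\tilde O(1/n)$. Since $\eta'\le-c$,

$$
A(z)-\int_{\bar S}\eta=\int_{\bar S\triangle[0,z]}|\eta-\eta(z)|\ge c\,|\bar S\triangle[0,z]|^2 .
$$

Also $D\le|\bar S\triangle[0,z]|+|z-z^*|+\tilde O(n^{-1/2})$. Absorbing the cross term gives $\mathcal L(S^*)-\mathcal L(S)\ge cD^2-\tilde O(1/n)$.

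For a prefix, $\bar S=(0,z]$ and $D=|z-z'|$, which gives the reverse bound. For $S=\varnothing$, the difference is $L(z^*)-\lambda\alpha+o(1)$ and $D=z^*+o(1)$, so both bounds hold. Take expectations. □

## C Proof of Theorem 2

We construct a symmetric statistic $\psi$ of the pooled sample. Validity and small loss force the FDP to be nearly uncorrelated with $\psi$. The FDP of $S^*$ is correlated with $\psi$, and no small observable change to $S^*$ can cancel that correlation.

### C.1 A local family and a symmetric statistic

Transform the outcomes by their distribution function under $P$, so that $W$ is uniform and $t=\tau$. The density remains positive and $C^1$. Write $I=\mathbf 1\{W\le\tau\}$.

For a smooth function $h_0$, let $h$ be the positive multiple of $h_0(W)-\mathbb E[h_0(W)\mid U]$ with $\mathbb Eh^2=1$. Put $\dot\eta(u)=\mathbb E[hI\mid U=u]$. As $h_0(W)\to I$ in $L^2$, we have $\mathbb E[hI]\to\sqrt v$. In this appendix, write

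$$
\sqrt{v_1}=\mathbb E[hI],\quad s_c^2=\frac{v_1m}{nN},\quad s_t^2=\frac{\tau(1-\tau)n}{mN},\quad \beta_1=\frac3{4-2s_t^2/s_c^2}.
$$

Since $\kappa(P)<1/2$, we can fix $h_0$ so that $3/4\le\beta_1\le\min\{\beta(P)+\epsilon/2,\,1-c\}$ for large $n$. Set $\omega=\sqrt{\beta_1\ell}/s_c$. Then

$$
e^{-\omega^2s_c^2/2}=n^{-\beta_1/2},\qquad n^{-3/4}e^{-\omega^2s_t^2/2}=n^{-\beta_1}.\tag{6}
$$

Let $P_\mu$ have density $1+\mu h$ with respect to $P$, for $|\mu|\le\nu\ell$, where $\nu=\ell/\sqrt n$. These laws keep $U$ uniform. In the original coordinates they lie in $\mathcal N$ for large $n$.

Fix an exchangeably valid procedure and put $\Delta=\max\{1/n,\sup_\mu\Delta_n(P_\mu)\}$. We define $z^*,S^*,D,\eta$ from $P$. The cutoff of $P_\mu$ is $z^*+O(\mu)$, so Lemma 8 gives

$$
0\le\alpha-\mathrm{FDR}_\mu\lesssim\Delta,\qquad \mathbb E_\mu D^2\lesssim\Delta.\tag{7}
$$

Relations (4) and (5) still hold w.o.p. under $P_\mu$.

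Take a smooth cutoff $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define

$$
G(w)=\chi\Big(\frac{w-\tau}r\Big)e^{\mathrm i\omega(w-\tau)},\qquad \phi=n^{-1/4}G'/\omega .
$$

Then $\int\phi=0$, and both the supremum and the total variation of $\phi$ are $\tilde O(n^{-1/4})$. With $p_\mu(w)=P_\mu(U\le z^*\mid W=w)$, put

$$
b_i=\mathbf 1\{U_i\le z^*\}-p_0(W_i),\qquad Z=\sum_{i=1}^N\phi(W_i)b_i,\qquad \psi=e^{\mathrm i\omega(\bar I_N-\tau)}Z .
$$

Here $\bar I_N,\bar I_n,\bar I_m$ denote the pooled, calibration and test averages of $I$.

Let $\widehat\Pi$ be any of these three empirical laws, and let $q$ be a function with bounded supremum and Lipschitz constant. W.o.p., uniformly in $w$,

$$
\widehat\Pi[\phi(W)q(W)\mathbf 1\{W>w\}]=-q(\tau)\,n^{-1/4}\omega^{-1}G(w)+\tilde O(1/n).\tag{8}
$$

Indeed, Lemma 6 bounds the empirical error on subintervals of the support of $\phi$ by $\tilde O(n^{-3/4})$. Integration by parts turns this into $\tilde O(1/n)$. Replacing $q$ times the outcome density by $q(\tau)$ costs $\tilde O(n^{-5/4})$.

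Let $\mathbf W$ denote all $N$ outcomes. The function $p_\mu-p_0$ has $C^1$ norm $O(\mu)$, so (8) at $w=0$ gives

$$
\mathbb E_\mu[Z\mid\mathbf W]\lesssim n^{-1/2}\quad\text{w.o.p.}\tag{9}
$$

Given $\mathbf W$, the sum $Z$ has independent terms of size $O(n^{-1/4})$, and w.o.p. only $\tilde O(\sqrt n)$ of them are nonzero. Hoeffding's inequality gives $Z\lesssim1$ w.o.p. The same holds for its calibration part $Z_{\rm cal}$.

### C.2 What validity implies

Given the unordered pooled sample, the data are a uniform permutation of fixed items. That law is exchangeable, so the conditional slack $\alpha-\mathbb E[\mathrm{FDP}\mid\text{pooled sample}]$ is nonnegative. Its mean is $\tilde O(\Delta)$ by (7). Since $\psi$ is symmetric and $\psi\lesssim1$ w.o.p.,

$$
\mathbb E_\mu[\psi(\mathrm{FDP}-\alpha)]\lesssim\Delta.\tag{10}
$$

This is the only step that needs more than iid validity.

### C.3 The correlation of the threshold rule

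W.o.p. $\mathbb E_\mu[M^*\mid\mathbf W]\lesssim n^{-1/2}$. Together with (9) and conditional independence of the scores, this gives

$$
\mathbb E_\mu[ZM^*\mid\mathbf W]=\frac1m\sum_{\rm test}\phi(W_j)\,p_\mu(W_j)\{1-p_\mu(W_j)\}\,(\mathbf 1\{W_j>\theta\}-\alpha)+\tilde O(1/n).
$$

By (8) and $|\theta-\tau|\le r$, the right side equals

$$
-c_0n^{-1/4}\omega^{-1}e^{\mathrm i\omega(\theta-\tau)}+\tilde O(1/n),\qquad c_0=p_0(\tau)\{1-p_0(\tau)\}>0 .
$$

Lemma 6, applied to the interval between $\tau$ and $\theta$, gives $\theta-\tau=\tau-\bar I_m+\tilde O(n^{-3/4})$. Substituting this into the phase costs $\tilde O(1/n)$.

After multiplication by the phase of $\psi$, it remains to average $e^{\mathrm i\omega(\bar I_N-\bar I_m)}$. The variable $\bar I_N-\bar I_m=(n/N)(\bar I_n-\bar I_m)$ is a centered sum of independent terms of size $O(1/n)$. Its variance is $s_t^2\{1+O(\mu)\}$. Expanding the logarithm of its characteristic function at $\omega$ gives the value $e^{-\omega^2s_t^2/2}\{1+\tilde O(n^{-1/2})\}$. By (5) and (6),

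$$
\mathbb E_\mu[\psi(\mathrm{FDP}^*-\alpha)]=-\frac{c_0\sqrt n}{z^*\omega}\,n^{-\beta_1}+\tilde O(1/n).\tag{11}
$$

The leading term does not depend on $\mu$.

### C.4 Reduction to an observable correction

For test items, put

$$
a_j=\frac{\mathbf 1\{j\in\widehat S\}}{|\widehat S|\vee1}-\frac{\mathbf 1\{j\in S^*\}}{|S^*|\vee1},\qquad V=\sum_ja_j\{1-\eta(U_j)\}.
$$

Then $\mathrm{FDP}-\mathrm{FDP}^*=V-\sum_ja_j\{T_j-\eta(U_j)\}$. The variable $V$ is $\mathcal O$-measurable, is bounded by $2$, and does not depend on $\mu$. W.o.p. $\sum|a_j|\le CD$, so $\mathbb E_\mu V^2\lesssim\Delta$.

We claim that, w.o.p., $\mathbb E_\mu[\psi\{T_j-\eta(U_j)\}\mid\mathcal O]\lesssim n^{-1/2}$. By (4), we may replace $T_j$ by $I_j$. Let $\psi_{-j}$ be $\psi$ with item $j$ deleted from both of its sums. Then

$$
|\psi-\psi_{-j}|\le(\omega/N)|Z|+|\phi(W_j)|,
$$

which has conditional mean $\tilde O(n^{-1/2})$. Finally, $\psi_{-j}$ is independent of $I_j$ given $\mathcal O$, and $\mathbb E_\mu[I_j\mid\mathcal O]=\eta(U_j)+O(\mu)$. This proves the claim. By (7),

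$$
\mathbb E_\mu[\psi(\mathrm{FDP}-\mathrm{FDP}^*)]=\mathbb E_\mu[\psi V]+\tilde O\big(\sqrt{\Delta/n}\big).\tag{12}
$$

### C.5 A contour shift

Let $\langle\cdot\rangle$ denote the average over $|\mu|\le\nu\ell$ with density proportional to $e^{-\mu^2/(2\nu^2)}$. We show that

$$
\big\langle\mathbb E_\mu[\psi V]\big\rangle\lesssim\sqrt\Delta\,n^{-\beta_1/2}.\tag{13}
$$

The polynomial $\mathcal H(\zeta)=\mathbb E_0[\psi V\prod_{i\le N}(1+\zeta h_i)]$ equals $\mathbb E_\mu[\psi V]$ at $\zeta=\mu$. Put $x=\omega/N$ and $y_0=mx\sqrt{v_1}/n$, both of order $\sqrt{\ell/n}$. Consider $\zeta=\mu+\mathrm iy$ with $0\le y\le y_0$, and define

$$
c_\zeta(u)=\mathbb E_0[e^{\mathrm ixI}(1+\zeta h)\mid U=u]=1+(e^{\mathrm ix}-1)\{\eta(u)+\zeta\dot\eta(u)\},
$$

$$
d_\zeta(u)=\mathbb E_0[\phi(W)\,b\,e^{\mathrm ixI}(1+\zeta h)\mid U=u].
$$

The law of the test scores does not depend on $\mu$. Integrating out the test outcomes therefore gives $\mathcal H(\zeta)=\mathbb E_\mu[V\Lambda\Psi]$, where

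$$
\Lambda=\prod_{\rm cal}\frac{1+\zeta h_i}{1+\mu h_i},\qquad
\Psi=e^{\mathrm i\omega(n\bar I_n/N-\tau)}\Big(Z_{\rm cal}+\sum_{\rm test}\frac{d_\zeta(U_j)}{c_\zeta(U_j)}\Big)\prod_{\rm test}c_\zeta(U_j).
$$

We bound the factors in turn. First,

$$
\mathbb E_\mu|\Lambda|^2=\Big(1+y^2\,\mathbb E_0\frac{h^2}{1+\mu h}\Big)^n\le e^{ny^2+o(1)}.
$$

Second, $d_\zeta\lesssim n^{-5/4}$. To see this, use $\int|\phi|\lesssim n^{-3/4}$ and $\int\phi=0$. For fixed $u$, the rest of the integrand, including the conditional density, is within $\tilde O(n^{-1/2})$ of a constant on the support of $\phi$.

Third, Taylor expansion gives

$$
\log|c_\zeta(u)|=-xy\,\dot\eta(u)-\tfrac12x^2\eta(u)\{1-\eta(u)\}+\tilde O(n^{-3/2}).
$$

Thus $|\Psi|\le n^C$ always. By Hoeffding's inequality, $\Psi\lesssim\exp(-mxy\sqrt{v_1}-mx^2v/2)$ w.o.p.

Cauchy–Schwarz now gives $|\mathcal H(\zeta)|\le n^C$ throughout the rectangle. It also gives $v_1=(\mathbb E[h(I-\eta(U))])^2\le v$. At $y=y_0$ we obtain

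$$
\mathcal H(\mu+\mathrm iy_0)\lesssim\sqrt\Delta\,\exp\Big(\frac{ny_0^2}2-mxy_0\sqrt{v_1}-\frac{mx^2v_1}2\Big)=\sqrt\Delta\,e^{-\omega^2s_c^2/2}.
$$

Move the integral of $e^{-\zeta^2/(2\nu^2)}\mathcal H(\zeta)$ from $[-\nu\ell,\nu\ell]$ to the parallel segment at height $y_0$. The vertical sides contribute at most $n^Ce^{-\ell^2/2}$. The modulus of the weight grows by the factor $e^{y_0^2/(2\nu^2)}=1+o(1)$. With (6), this proves (13).

**Conclusion.** Average (10)–(12) over $\mu$ and use (13):

$$
n^{-\beta_1}\lesssim\Delta+\sqrt\Delta\,n^{-\beta_1/2}+\sqrt{\Delta/n}+1/n .
$$

Since $\Delta\ge1/n$, this forces $n^{-\beta_1}\lesssim\Delta$. As $\beta_1\le1-c$, we have $\Delta=\sup_\mu\Delta_n(P_\mu)$ for large $n$. The theorem follows from $\beta_1\le\beta(P)+\epsilon/2$. □

## D Analysis of the Common Selection Rule

For Theorem 3, condition on the pilot and on the unordered remaining items, including their tie labels. Then $\Pi$ is fixed and $\mathcal C$ is a uniform subset. For Theorem 4, condition on the pilot and let $\Pi$ be the sampling law.

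In either case, Lemma 6 compares $\Pi_0$ with $\Pi$ w.o.p. In the first case, apply it to the pilot as a sample from all $N$ items: $\Pi_0-\Pi$ is $N/N'$ times that sampling error.

Call the pilot *good* if this comparison holds and all checks pass. Since $d\ge n^{\varepsilon-1/2}$, a good pilot gives, for large $n$,

$$
\Pi(W\le y_{\tau\pm r})=\tau\pm r\{1+o(1)\},\quad \Pi[B]\ge1/\ell,\quad \Pi[E]\lesssim d,\quad \Pi[EJ]\lesssim dn^{-1/2},\tag{14}
$$

$$
\bar M:=\Pi[B(H-\alpha)]\le-\frac d{2\ell},\qquad \bar M+\bar K\ge\frac d{2\ell},\qquad \bar K:=\Pi[E(H-\alpha)],\tag{15}
$$

$$
\sup_y\big|\Pi[(B-p)J\mathbf 1\{W\le y\}]\big|\lesssim n^{-3/4}.\tag{16}
$$

In particular $d/\ell\le\bar K\lesssim d$ and $\bar M\lesssim d$. By (14) and Lemma 6, w.o.p. $1-T_j=H_j$ for every test item outside the window. In Lemma 9 and Appendices E and F, expectations are conditional as above, and the pilot is good.

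**Lemma 9.** *Let $K'$ be the test average of $E(H-\alpha)$. Suppose that $|\widehat M|\le n^C$ always, that $\widehat M=\bar M+\tilde O(\sigma)$ w.o.p., and that $\mathrm{Cov}(\widehat M,K'-\widehat K)\lesssim d/n$. Then*

$$
\mathbb E\,\mathrm{FDP}=\alpha+\frac{\mathbb EM-\mathbb E\widehat M-\gamma}{\Pi[B]}+\tilde O(d^2).
$$

*Proof.* Both $\widehat K$ and $K'$ have mean $\bar K$, and w.o.p. both are within $\tilde O(\sqrt{d/n})$ of it. By (14), $K-K'\lesssim dn^{-1/2}\le d^2$ w.o.p.

Put $X=-\gamma-\widehat M$. Each of $\sigma,\gamma,\sqrt{d/n}$ is smaller than $d$ by a power of $n$. Hence (15) gives $0<X<\widehat K$ w.o.p., so no clipping occurs, and

$$
\xi K=X+\frac{X(K'-\widehat K)}{\bar K}+\tilde O(d^2).
$$

Replacing $\widehat K$ by $\bar K$ in the denominator has cost $\tilde O(1/n)$. The covariance assumption now gives $\mathbb E[\xi K]=\mathbb EX+\tilde O(d^2)$.

Finally, $\mathrm{FDP}-\alpha$ is $M$ or $M+K$, according to the coin, divided by $|\widehat S|/m$. W.o.p. the numerator is $\tilde O(d)$ and the denominator is $\Pi[B]+\tilde O(d)$. Replacing the denominator by $\Pi[B]$ costs $\tilde O(d^2)$. □

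**Lemma 10.** *Suppose that every good pilot satisfies the hypotheses of Lemma 9 and $\mathbb EM-\mathbb E\widehat M\le\tilde O(\sigma^2)$. Then Algorithm 1 is valid. Suppose also that, under the laws in a neighborhood of a regular law, w.o.p. $|\mathbb EM-\mathbb E\widehat M|\lesssim\sigma^2\le n^{-b}$ and any check on $\hat v$ passes. Then $\Delta_n\le\tilde O(n^{3\varepsilon-b})$ on that neighborhood.*

*Proof.* **Validity.** Since $\gamma=n^\varepsilon d^2$, Lemma 9 bounds the conditional FDR of a good pilot by $\alpha-\gamma/2\le\alpha-1/n$ for large $n$. A failed check gives FDP zero. The remaining pilots have negligible probability. These bounds are uniform over data laws, so $\mathrm{FDR}\le\alpha$ once $n$ exceeds a constant. Below that constant the algorithm returns $\varnothing$.

**The checks pass at regular laws.** The following statements hold w.o.p. Uniformly in $z$,

$$
\Pi_0[(H-\alpha)\mathbf 1\{U\le u_z\}]=(1-\alpha)z-A(z)+\tilde O(n^{-1/2}).
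$$

The main term is convex and crosses zero at $z^*$ with positive slope. Thus $\hat z=z^*+\tilde O(n^{-1/2})$, and the range check and both sign checks pass. The density is bounded and $dr\ge n^{\varepsilon-1}$, so $\Pi_0[EJ]\le Cdr$.

Let $p^\circ$ be the conditional probability of $B=1$ given $W=t$. Smoothness and Lemma 6 give

$$
\sup_y\big|\Pi_0[(B-p^\circ)J\mathbf 1\{W\le y\}]\big|\le Cr^2+C\ell^3n^{-3/4}.
$$

Taking the whole window bounds $|p-p^\circ|\,\Pi_0[J]$ by the same amount, so the last check passes.

**Power.** The output is a prefix with $D\lesssim d$ w.o.p. Lemma 9 bounds the conditional FDR slack by $\tilde O(\gamma)$, and $d^2\le\gamma\le n^{3\varepsilon-b}$. Apply the second bound of Lemma 8. □

## E Proof of Theorem 3

Let $w_i$ be the outcome rank of item $i$ among the $N'$ non-pilot items, divided by $N'$. The window contains $\tilde O(\sqrt n)$ items, each with $w_i-\tau\lesssim n^{-1/2}$. Since $1/\ell\le\hat v\le1$, we have $\Omega\lesssim\sqrt n$ and $\hat\kappa\ge c$. Clearly $|\widehat M|\le n^C$. Definition (1) gives

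$$
n^{-3/4-\hat\kappa\hat\beta/2}\le\sigma^2,\qquad n^{-3/4+(1-\hat\kappa)_+\hat\beta/2}\le\sigma.\tag{17}
$$

**Mean of a weight.** Fix a window item $i$ and put $x_l=\mathbf 1\{W_l\le W_i\}-g(U_l)$. Then $\hat w_i-w_i=\Pi_{\mathcal C}[x]-\Pi[x]$.

The variance of $x$ under $\Pi$ is $\hat v+\tilde O(n^{-1/2})$. Indeed, $x=1-H-g$ outside the window, and $1-H-g$ is constant on each of $O(\ell)$ rectangles.

Conditioning on $i\in\mathcal C$ leaves a uniform sample from the other items and shifts the mean by $O(1/n)$. Lemma 7 therefore gives, for $0\le\omega\le\Omega$,

$$
\mathbb E[e^{\mathrm i\omega(\hat w_i-w_i)}\mid i\in\mathcal C]=e^{-s_c^2\omega^2/2}\{1+\tilde O(n^{-1/2})\}.
$$

The negligible term is absorbed because $e^{-s_c^2\Omega^2/2}\ge n^{-1/2}$. Insert this into the definition of $Q$ for $\omega\ge1$. For $\omega<1$, use $|\sin\omega x|\le\omega|x|$. We obtain

$$
\mathbb E[\hat q_i\mid i\in\mathcal C]=\bar Q(w_i-\tau)+\tilde O(n^{-1/2}),\qquad
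\bar Q(x)=\frac12+\frac1\pi\int_0^\Omega e^{-s_t^2\omega^2/2}\frac{\sin\omega x}\omega\,d\omega.\tag{18}
$$

The same argument proves (18) if we also condition on another given item being a test item.

**Mean of a test label.** Given that a window item $i$ is a test item, the number of better test items is hypergeometric. Its mean is $mw_i+O(1)$ and its variance is $m^2s_t^2\{1+\tilde O(n^{-1/2})\}$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). The Berry–Esseen theorem thus gives

$$
\mathbb E[1-T_i\mid i\notin\mathcal C]=\Phi\{(w_i-\tau)/s_t\}+\tilde O(n^{-1/2}),
$$

where $\Phi$ is the standard normal distribution function.

**Bias.** There are exactly $m-k$ nulls, so

$$
M=p(1-k/m)+\frac1m\sum_{\rm test}\{(B_j-p)(1-T_j)-\alpha B_j\}.
$$

Compare this with (2). Only window items contribute more than a negligible amount to the difference of the sums. Hence

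$$
\mathbb EM-\mathbb E\widehat M=\frac1{N'}\sum_iJ_i(B_i-p)\,\varrho(w_i-\tau)+\tilde O(1/n),
$$

where Fourier inversion gives

$$
\varrho(x)=\Phi(x/s_t)-\bar Q(x)=\frac1\pi\int_\Omega^\infty e^{-s_t^2\omega^2/2}\frac{\sin\omega x}\omega\,d\omega .
$$

For large $n$, $s_t\Omega\ge1$, and so $|\varrho|+s_t|\varrho'|\le Ce^{-s_t^2\Omega^2/2}=Cn^{-\hat\kappa\hat\beta/2}$. The supremum and total variation of $\varrho$ over the window are therefore $\tilde O(n^{-\hat\kappa\hat\beta/2})$. Summation by parts with (16) and (17) gives

$$
|\mathbb EM-\mathbb E\widehat M|\lesssim\sigma^2 .
$$

**Fluctuation.** If $\hat q_i$ is replaced by $H_i$ in (2), the result is $\bar M+\tilde O(n^{-1/2})$ w.o.p., because $\Pi[H]=1-\tau+\tilde O(n^{-1/2})$. The remaining term is $\Pi_{\mathcal C}[(B-p)JQ(\hat w-\tau)]$.

By Lemma 6, (16) holds w.o.p. for $\Pi_{\mathcal C}$. The values $\hat w_i$ increase with $W_i$, and w.o.p. those in the window lie within $\tilde O(n^{-1/2})$ of $\tau$. Moreover, $Q(0)=1/2$ and $|Q'|\le\Omega\,n^{(1-\hat\kappa)_+\hat\beta/2}$. Summation by parts and (17) bound the remaining term by $\tilde O(\sigma)$.

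**Covariance.** For any non-pilot item $j$,

$$
\mathbb E[\widehat M\mid j\notin\mathcal C]=p(1-\tau)+\frac1{N'-1}\sum_{i\ne j}\big\{(B_i-p)\,\mathbb E[\hat q_i\mid i\in\mathcal C,\,j\notin\mathcal C]-\alpha B_i\big\}.
$$

We have $\bar Q\lesssim1$ on the window. The two versions of (18) therefore show that this expression differs from $\mathbb E\widehat M$ by $\tilde O(1/n)$. Hence $\mathrm{Cov}(\widehat M,\mathbf 1\{j\in\mathcal C\})\lesssim1/n$.

Summing over the $\tilde O(nd)$ items with $E_j=1$ gives $\mathrm{Cov}(\widehat M,\widehat K)\lesssim d/n$. Since $K'-\widehat K=-(N'/m)(\widehat K-\bar K)$, the hypotheses of Lemma 9 hold. Lemma 10 gives exchangeable validity.

**Adaptation.** Under a regular law $P'$, Lemma 6 and the Lipschitz continuity of $\eta$ give $g=\eta+O(1/\ell)$ w.o.p. Thus $\hat v=\Pi_0[g(1-g)]=v(P')+O(1/\ell)$. The check on $\hat v$ passes, and $\sigma^2=n^{-\beta(P')+o(1)}$, uniformly on a neighborhood.

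Take $\varepsilon<\min\{\epsilon/6,1/10\}$, and shrink the neighborhood until $\beta(P')\ge\beta(P)-\epsilon/4$ on it. Lemma 10 completes the proof. □

## F Proof of Theorem 4

The procedure is rank-based, so after tie-breaking we may take $W$ uniform under $\Pi$. We also write $J$ for the window interval. Put

$$
p^*=\Pi[BJ]/\Pi[J],\qquad \Gamma(w)=\Pi[(B-p^*)J\mathbf 1\{W>w\}].
$$

**Bias.** A test item with outcome $w$ is null with probability $F(w)$, where $F$ is the $\mathrm{Beta}(k,m-k)$ distribution function. We have $\int_0^1F=1-k/m$ and $\int_0^1(F')^2\le\max F'\le C\sqrt n$. Outside the window, $F-H$ is negligible. Hence $\int_JF=1-\tau-\Pi[H]+O(1/n)$, and integration by parts gives

$$
\mathbb EM=\bar M+p^*(1-\tau-\Pi[H])+\int_J\Gamma F'+O(1/n).
$$

Given that fold $s$ meets the window, $\hat p_s$ has mean $p^*$. Thus $\widehat\Gamma_1(w)$ and $\widehat\Gamma_2(w)$ are independent, and each has mean $\Gamma(w)$ up to a negligible error. Both are independent of fold 5. By (3),

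$$
\mathbb EM-\mathbb E\widehat M=\int_J\big(\Gamma F'-n^{3/2}\Gamma^2\big)+O(1/n)\le\frac1{4n^{3/2}}\int(F')^2+O(1/n)=O(1/n).\tag{19}
$$

**Fluctuation.** By (16), $p^*-p\lesssim n^{-1/4}$ and $\sup|\Gamma|\lesssim n^{-3/4}$. Lemma 6 then gives $\hat p_s-p^*\lesssim n^{-1/4}$ and $\sup|\widehat\Gamma_s|\lesssim n^{-3/4}$ w.o.p. Since $\Pi_5[J]\lesssim n^{-1/2}$ w.o.p., the penalty in (3) is $\tilde O(n^{-1/2})$. Hence $\widehat M=\bar M+\tilde O(\sigma)$ w.o.p.

Also $|\widehat M|\le n^C$, and the covariance in Lemma 9 is zero by independence. Lemma 10 and (19) give iid validity.

**Power.** Under a regular law, $w\mapsto\Pi(B=1\mid W=w)$ is Lipschitz, so $\sup|\Gamma|\le Cr^2\lesssim1/n$. The equality in (19) then gives $|\mathbb EM-\mathbb E\widehat M|\lesssim1/n$. Apply Lemma 10 with $b=1$ and $\varepsilon<\min\{\epsilon/6,1/10\}$. □

## G Proof of Proposition 5

We use the following facts from Appendices E, I and J of the crBH paper. Write its budgets as $\delta_0,\gamma_0$, and put $\lambda_0=\alpha-\delta_0-\gamma_0$ and $r_0=\lceil m/\{\lambda_0(n+1)\}\rceil$.

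- The output contains a core prefix of size $R_c\ge(1-\gamma_0)|\widehat S|$, with $R_c=0$ or $R_c\ge r_0$. Its FDP exceeds that of the core by at most $\gamma_0$.
- For a deterministic $h$, the number $B_h$ of test outcomes better than the $h$th best calibration outcome is $\mathrm{BetaBinomial}(m,h,n-h+1)$, with $B_0=0$. It satisfies $\mathbb E\min\{1,(B_h-k)_+/r_0\}\le\delta_0$.
- The core has FDR at most $\lambda_0$ if the nulls are taken to be the test ranks exceeding $B_h$.

Let $K_+$ and $K_-$ count the core items with test outcome ranks in $(k,B_h]$ and $(B_h,k]$, respectively. With $0/0=0$, these facts give

$$
\alpha-\mathrm{FDR}\ge\big(\delta_0-\mathbb E[K_+/R_c]\big)+\mathbb E[K_-/R_c],\tag{20}
$$

and both terms are nonnegative.

Suppose $\Delta_n\le Cn^{-1/2}$ along a subsequence. By Lemma 8, the left side of (20) and $\mathbb ED^2$ are $O(n^{-1/2})$. So for some $c_1>0$, with probability $1-O(n^{-1/2})$, we have $R_c\ge c_1m$ and the core contains all test items with $U\le c_1$.

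On that event, equations (11) and (14) of the crBH paper give $\lambda_0\ge c_1-A(c_1)-o_P(1)$. Hence $r_0=O(1)$.

Now $\mathbb P(B_h\ge k+r_0)\le\delta_0<\alpha$ and $\mathrm{Var}\,B_h=O(n)$. Chebyshev's inequality gives $\mathbb EB_h\le k+O(\sqrt n)$, so $\mathbb E(B_h-k)_+=O(\sqrt n)$. Therefore $\mathbb E[K_+/R_c]=O(n^{-1/2})$, and (20) forces $\delta_0\to0$.

It follows that $(k-B_h)/\sqrt n\to\infty$ in probability. Along subsequences with $h/n\to\tau$, this comes from the asymptotic normality of $B_h$. Along those with a smaller limit, it comes from the law of large numbers.

Given the outcomes, the test items have $U\le c_1$ independently, each with probability bounded below. Hence $K_-/\sqrt n\to\infty$ in probability. Since $R_c\le m$, we get $\sqrt n\,\mathbb E[K_-/R_c]\to\infty$, which contradicts (20). □
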